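\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathtools,enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\tp}{{\scriptscriptstyle\mathsf{T}}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\ReLU}{ReLU}

\begin{document}
\title{A max-definable spline is a two-headed encoder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lai, Lim, and Liu proved that any matrix-valued function assembled from its variables by linear combinations, products, and maxima is exactly the encoder of a ReLU-transformer. We give a short proof that relies on no earlier theorem. One attention head multiplies an entry of one row by the positive part of another row, a second head retains the rows already computed, and an induction on the formula for the function does the rest. The argument also gives more than the original statement: two heads per layer are enough, and the feed forward neural networks may be left out. One head per layer is not enough in general. The same construction, unchanged, represents autoregressive max-definable functions as decoders.
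\end{abstract}
\maketitle

A transformer \cite{Vaswani} whose attention is activated by $\ReLU$ computes a continuous piecewise polynomial function, that is, a spline. Lai, Lim, and Liu \cite{LLL} observed this and, as their main theorem, proved a converse \cite[Theorem~3.8]{LLL}: every \emph{max-definable} function $f : \R^{n \times p} \to \R^{r \times p}$, one whose entries are built from polynomials by sums, products, and maxima, is an encoder with one-layer neural networks. The Pierce--Birkhoff conjecture would have extended this to all splines. It has since been proved for hyperplane partitions \cite{LL} and refuted in general \cite{LLR}, so it is the statement about max-definable functions that tells us precisely what an encoder can compute.

The proof in \cite{LLL}, the only one we know of, has five stages. It writes each column of $f$ as a linear spline composed with a Veronese map, the list of all monomials up to some degree. It builds an encoder whose output is block diagonal, with the quadratic Veronese map in each block, and iterates it. It realizes the linear splines as deep neural networks by a theorem of Arora, Basu, Mianjy, and Mukherjee \cite{Arora}. It adds heads to cancel the values that these networks leave in the wrong columns. Finally it splits the deep networks into encoder blocks.

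We will bypass all five stages. Write $x^+ = \ReLU(x)$. If the value $v = [v_1,\dots,v_p]$ and the query $q$ of an attention head are single rows, and its key is the $l$th unit row $e_l$, then its output is
\begin{equation}\label{eq:key}
v\, (e_l^\tp q)^+ = v\, e_l^\tp q^+ = v_l\, q^+ .
\end{equation}
With $q = e_j$, this moves a number from column $l$ to column $j$. With $v = g e_j$, $q = h e_j$, and $l = j$, it computes $gh^+$ inside column $j$. Products and maxima are linear combinations of such terms and their arguments, so we may evaluate a formula for $f$ as it is written, recording each intermediate result in a new row. The complete argument is Lemma~\ref{lem:row} and Theorem~\ref{thm:main}.

\subsection{Understanding encoders via arithmetic}

That attention can do arithmetic is well known. Heads of the form \eqref{eq:key}, rows with a single nonzero entry, and the identity $gh = gh^+ - g(-h)^+$ all occur in the proof of \cite[Lemma~3.6]{LLL}, where they produce quadratic monomials, and we take them from there. Gurevych, Kohler, and Sahin \cite{GKS} compute products with hard attention, and Giannou et al.\ \cite{Giannou} run programs on a transformer that uses part of its input as a scratchpad. For $\ReLU$-attention, the interaction lemma of Havrilla and Liao \cite[Lemma~3]{HL} isolates a pair of columns. From it Shen et al.\ \cite{Shen} obtain arithmetic operations, and Hsu et al.\ \cite{Hsu} obtain exact monomials and B-splines, stored in spare rows. That lemma assumes positional encodings and bounded inputs, whereas we need an identity on all of $\R^{n \times p}$. Huben and Morris \cite{HM} replace neural networks by attention heads in a different model.

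Our contribution is the observation that \eqref{eq:key}, accompanied by a head that copies its input, proves the whole theorem when one inducts on the formula for $f$ and never passes to a normal form.

\section{Mathematical description of the ReLU-transformer}\label{sec:math}

We work in the model of \cite[Section~1]{LLL}, with $\ReLU$-activation throughout and with neither residual connections nor layer normalization.

\subsection{Notations}

Brackets $[v_1,\dots,v_p]$ denote a row, and parentheses $(X_1,\dots,X_k)$ denote matrices stacked vertically. We write $I$ for the $p \times p$ identity matrix and $e_1,\dots,e_p \in \R^{1 \times p}$ for its \emph{rows}. The operation $x^+ = \max(x,0)$ acts on matrices entry by entry.

\subsection{Neural network}

A \emph{one-layer neural network} is a map $\varphi(x) = A_2 (A_1 x + b_1)^+ + b_2$, and a \emph{neural network} is a composition of such maps. It acts on a matrix one column at a time. Any linear map $L$ is a one-layer neural network, since $Lx = Lx^+ - L(-x)^+$.

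\subsection{Attention}

A \emph{linear layer} is a map $X \mapsto AX + B$ with arbitrary constant matrices $A$ and $B$. A \emph{head} is a map $\R^{n \times p} \to \R^{m \times p}$,
\begin{equation}\label{eq:head}
X \mapsto V(X) \bigl(K(X)^\tp Q(X)\bigr)^+ ,
\end{equation}
where the value $V : \R^{n \times p} \to \R^{m \times p}$ and the key and query $K, Q : \R^{n \times p} \to \R^{d \times p}$ are linear layers. An \emph{attention module} is a stack of finitely many heads with the same $m$ and $d$.

\subsection{Encoder and decoder}

An \emph{encoder block} is a composition $\varphi \circ \alpha$ of an attention module $\alpha$ and a neural network $\varphi$. A \emph{$t$-layer encoder} is a composition of $t$ encoder blocks.

A head is \emph{masked} if the entries of $(K^\tp Q)^+$ below the diagonal are replaced by zero. With masked heads, the same definitions give masked attention modules, \emph{decoder blocks}, and \emph{decoders}. A function $\R^{n \times p} \to \R^{r \times p}$ is \emph{autoregressive} if, for every $j$, column $j$ of its output is determined by columns $1,\dots,j$ of its input.

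\subsection{Encoder--decoder}

This notion appears only in Theorem~\ref{thm:forward}. An \emph{encoder--decoder attention module} $\gamma(X,Y)$ is a stack of maps $V(X)(K(X)^\tp Q(Y))^+$. Given an $s$-layer encoder $\varepsilon_s$, masked attention modules $\beta_i$, encoder--decoder attention modules $\gamma_i$, and neural networks $\varphi_i$, put
\[
\tau_0 = Y, \qquad \tau_i = \varphi_i\bigl(\gamma_i(\varepsilon_s(X), \beta_i(\tau_{i-1}))\bigr), \quad i = 1,\dots,t.
\]
Then $\tau_t$ is an \emph{encoder--decoder}. The case $t = 1$, $s = 0$, with $\varepsilon_0(X) = X$, is an \emph{encoder--decoder block}.

\section{Splines}\label{sec:spline}

\subsection{Splines and max-definable functions}

We give both definitions for scalar-valued functions. A matrix argument is treated as a list of variables, and a matrix-valued function has the property when all its entries do.

\begin{definition}[Spline]
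A continuous function $g$ is a \emph{spline of degree $k$} if there are finitely many polynomials $\pi_i$ of degree at most $k$ such that $g$ agrees with a polynomial of degree at most $k$ on every set obtained by prescribing the sign, $1$, $0$, or $-1$, of each $\pi_i$.
\end{definition}

\begin{definition}[Max-definable function]
A function is \emph{max-definable} if it can be obtained from the constant $1$ and the variables by finitely many real linear combinations, products, and maxima.
\end{definition}

We have $gh^+ = g \max(h,0)$ and, in the other direction,
\begin{equation}\label{eq:gen}
gh = g h^+ - g (-h)^+, \qquad \max(g,h) = g + 1 \cdot (h-g)^+ .
\end{equation}
So the max-definable functions are exactly those obtained from $1$ and the variables by linear combinations and the one nonlinear operation $(g,h) \mapsto gh^+$.

\subsection{Pierce--Birkhoff conjecture}

The conjecture \cite{BP,HI} asserts that every spline has the form $\max_i \min_j \xi_{ij}$ for finitely many polynomials $\xi_{ij}$. Such a function is max-definable, as $\min(g,h) = -\max(-g,-h)$. The assertion holds in at most two variables \cite{Mahe}, and in any number of variables when the $\pi_i$ have degree one \cite[Theorem~3.4]{LL}. It fails in $30$ variables \cite[Theorem~7]{LLR}. None of our proofs uses these results.

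\section{Equivalence of max-definable splines and transformers}\label{sec:equiv}

The main result is in Section~\ref{sec:main}, which does not depend on Section~\ref{sec:forward}.

\subsection{Transformers are splines}\label{sec:forward}

To have both directions in one place, we begin with the easier one \cite[Theorem~3.3]{LLL}. The degree count is the one in \cite{LLL}, but no lemma on compositions of splines is required.

\begin{theorem}[Transformer components as splines]\label{thm:forward}
Attention modules of all three kinds, encoder blocks, and decoder blocks are splines of degree $3$. Encoders and decoders with $t$ layers are splines of degree $3^t$. The encoder--decoder $\tau_t$ is a spline of degree $3^{t+s} + 3^t - 3^s$, which is $5$ for an encoder--decoder block. All these maps are max-definable.
\end{theorem}

\begin{proof}
Let $g$ and $h$ be splines of degrees $k$ and $k'$. Merging their lists of $\pi_i$ shows that their linear combinations are splines of degree $\max(k,k')$ and that $gh$ is a spline of degree $k+k'$. Adding the polynomial pieces of $g$ to its list shows that $g^+$ is a spline of degree $k$. Every map in the statement is built from these three operations, so it is a max-definable spline.

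Linear layers and neural networks do not raise the degree. If $V$ and $K$ have degree $k$ and $Q$ has degree $k'$, then $V(K^\tp Q)^+$, masked or not, has degree $2k + k'$. This gives the degrees $3$ and $3^t$. For $\tau_i$ it gives degrees $k_0 = 1$ and $k_i = 2 \cdot 3^s + 3k_{i-1}$, so that $k_t + 3^s = 3^t(1 + 3^s)$.
\end{proof}

\subsection{Max-definable splines are transformers}\label{sec:main}

We need two kinds of blocks.

\begin{lemma}[Row operations as encoder blocks]\label{lem:row}
Each of the following maps on $\R^{N \times p}$ is an encoder block with at most two heads whose neural network is a linear map:
\begin{enumerate}[label=\upshape{(\roman*)}, nosep]
\item\label{it:lin} any linear layer $Z \mapsto AZ + B$;
\item\label{it:app} the map $Z \mapsto (Z, v_l q^+)$ that appends the row $v_l q^+$ to $Z$, where $1 \le l \le p$ and $v = [v_1,\dots,v_p]$ and $q$ are each of the form $cZ + b$ with constant $c \in \R^{1 \times N}$, $b \in \R^{1 \times p}$.
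\end{enumerate}
\end{lemma}

\begin{proof}
A head with $K = Q = I$ returns $V(Z)$. This gives \ref{it:lin}, with the identity as neural network, and in particular a head that returns $Z$. By \eqref{eq:key}, the head with $V = v$, $K = e_l$, $Q = q$ returns $v_l q^+$. For \ref{it:app}, stack these two heads, padding $v$, $e_l$, and $q$ with zero rows so that both heads have $m = N$ and $d = p$. The output is $(Z, v_l q^+)$ followed by $N-1$ zero rows, which a linear map deletes.
\end{proof}

The following is \cite[Theorem~3.8]{LLL}, with the added restrictions on heads and networks.

\begin{theorem}[Max-definable splines as encoders]\label{thm:main}
Every max-definable function $f : \R^{n \times p} \to \R^{r \times p}$ can be written as
\[
f = \varphi_t \circ \alpha_t \circ \dots \circ \varphi_1 \circ \alpha_1
\]
with attention modules $\alpha_i$ and one-layer neural networks $\varphi_i$. Each $\alpha_i$ may be taken to have at most two heads and each $\varphi_i$ to be linear. In particular, if the Pierce--Birkhoff conjecture holds in $np$ variables, then every spline $\R^{n \times p} \to \R^{r \times p}$ is an encoder.
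\end{theorem}

\begin{proof}
Starting from $Z = X$, we enlarge a matrix $Z = Z(X)$ by applying blocks from Lemma~\ref{lem:row}\ref{it:app}. Call a row-valued function of $X$ \emph{available} if it equals $cZ + b$ for some constant rows $c$ and $b$. Constant rows and the rows of $X$ are available from the start. Linear combinations of available rows are available, and an available row remains so as $Z$ grows. By the lemma,
\begin{equation}\label{eq:rule}
\text{if $v$ and $q$ are available, then one more block makes $v_l q^+$ available.}
\end{equation}

Fix a column $j$. We claim that for any max-definable $u : \R^{n \times p} \to \R$, and at any stage, finitely many further blocks make $u e_j$ available. By \eqref{eq:gen}, we may induct on a formula for $u$ that uses only linear combinations and the operation $gh^+$.
\begin{itemize}[nosep]
\item If $u = 1$, then $u e_j$ is a constant row.
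\item If $u = x_{il}$, apply \eqref{eq:rule} with $v$ the $i$th row of $X$ and $q = e_j$. Then $v_l q^+ = x_{il} e_j$.
\item If $u$ is a linear combination of $g$ and $h$, make $g e_j$ and then $h e_j$ available.
\item If $u = gh^+$, do the same, and apply \eqref{eq:rule} with $v = g e_j$, $q = h e_j$, $l = j$. Then $v_j q^+ = gh^+ e_j$.
\end{itemize}
This proves the claim.

Now make $f_{ij} e_j$ available for each entry $f_{ij}$ of $f$ in turn. Then every row $\sum_{j} f_{ij} e_j$ of $f$ is available. In other words $f = AZ + B$, and Lemma~\ref{lem:row}\ref{it:lin} supplies the last block. The final assertion follows because the conjecture makes every entry of a spline max-definable.
\end{proof}

For example, to compute $f([x,y]) = [y, \max(xy,1)]$, we append to $[x,y]$ the rows
\[
[y,0], \quad [0,x], \quad [0,y], \quad [0,xy^+], \quad [0,x(-y)^+], \quad [0,(xy-1)^+],
\]
and output the sum of the first of these, the last of these, and $[0,1]$.

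The blocks are easy to count, since no row has to be appended twice. Suppose that each column of $f$ can be computed with at most $\mu$ products and pairwise maxima, where linear combinations are free and intermediate results may be reused. A column then takes at most $np$ blocks for the variables and, by \eqref{eq:gen}, at most $2\mu$ for the operations. Hence $t \le p(np + 2\mu) + 1$.

The equality of the first two classes below is implicit in \cite{LLL}. The third class involves no neural networks.

\begin{corollary}[Encoders as compositions of attention modules]\label{cor:equal}
The following classes of functions $\R^{n \times p} \to \R^{r \times p}$ coincide:
\begin{enumerate}[label=\upshape{(\roman*)}, nosep]
\item max-definable functions;
\item encoders;
\item compositions of attention modules with at most two heads each.
\end{enumerate}
If the Pierce--Birkhoff conjecture holds in $np$ variables, they also coincide with the class of splines.
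\end{corollary}

\begin{proof}
Inserting identity networks shows that (iii) is contained in (ii). By Theorem~\ref{thm:forward}, encoders are max-definable splines. In the proof of Theorem~\ref{thm:main}, the network $\varphi_t$ is the identity, and every earlier $\varphi_i$ is a linear map $L$. We absorb it into $\alpha_{i+1}$ by replacing each linear layer $AZ + B$ of that module with $ALZ + B$. So (i) is contained in (iii). Under the conjecture, all splines lie in (i).
\end{proof}

We also recover \cite[Corollary~3.10]{LLL}.

\begin{corollary}[Autoregressive max-definable splines as decoders]
If $f$ in Theorem~\ref{thm:main} is autoregressive, then all the $\alpha_i$ may be taken to be masked, so that $f$ is a decoder.
\end{corollary}

\begin{proof}
Setting the variables in columns $j+1,\dots,p$ to zero does not change $f_{ij}$. So $f_{ij}$ has a formula whose variables all come from columns $l \le j$. Run the construction with these formulas. For every input $X$, each matrix $K^\tp Q$ that arises is $I$, or $e_l^\tp e_j$ with $l \le j$, or $h(X)\, e_j^\tp e_j$. All of these are upper triangular, so masking has no effect.
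\end{proof}

Lastly, the number two in Theorem~\ref{thm:main} cannot be lowered, even if arbitrary neural networks are allowed. The example has $p = 1$.

\begin{theorem}[One head is not enough]\label{thm:one}
The map $f : \R^{2 \times 1} \to \R^{3 \times 1}$, $f(x,y) = (x,y,x^2)$, is not an encoder whose attention modules all have a single head.
\end{theorem}

\begin{proof}
Suppose it is. Starting from $U = \R^2$, go through the scalar $\ReLU$'s of the encoder in order of evaluation. If the argument of the current one is positive somewhere on $U$, shrink $U$ to the open subset where it is positive. We end with a nonempty open set $U$ on which each $\ReLU$ acts as the identity or as zero.

For inputs in $U$, every neural network therefore acts as an affine map. Since $p = 1$, every attention module acts as an affine map followed by multiplication by the scalar $w = (K^\tp Q)^+$, a polynomial in $x$ and $y$. As $f$ is not affine on $U$, some $w$ is nonconstant. Take the last such $w$. Everything after it is affine, so $f = wg + c$ on $U$ for a polynomial map $g$ and a constant $c \in \R^3$. Since $U$ is open, this is an identity of polynomials. Thus the nonconstant polynomial $w$ divides both $x - c_1$ and $y - c_2$, which is impossible.
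\end{proof}

\section{Conclusion}

\subsection{Insights}

Max-definable functions are generated by one nonlinear operation, $gh^+$, and a head $V(K^\tp Q)^+$ is a matrix form of that operation. This is why the two classes agree. In our construction the layers put the operations in order, the bias matrices address the columns, and the second head serves as memory. The discussion in \cite{LLL} regards heads, layers, and neural networks as all indispensable. Theorem~\ref{thm:forward} bears this out for layers and Theorem~\ref{thm:one} for heads, while Corollary~\ref{cor:equal} shows that exact representation does not require the neural networks.

\subsection{Recommendations}

To realize a particular spline as a small encoder, one should look for a short formula and leave it unexpanded. Our construction spends a row on each operation, where the Veronese map spends one on each monomial. In exchange it is sequential, and may be deeper than the many-headed encoder of \cite{LLL}. When depth matters, rows that do not depend on one another can be appended in the same block, with one head for each.

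\begin{thebibliography}{99}

\bibitem{Arora}
R.~Arora, A.~Basu, P.~Mianjy, and A.~Mukherjee.
Understanding deep neural networks with rectified linear units.
In \emph{International Conference on Learning Representations}, 2018.

\bibitem{BP}
G.~Birkhoff and R.~S. Pierce.
Lattice-ordered rings.
\emph{An. Acad. Brasil. Ci.}, 28:41--69, 1956.

\bibitem{Giannou}
A.~Giannou, S.~Rajput, J.-y. Sohn, K.~Lee, J.~D. Lee, and D.~Papailiopoulos.
Looped transformers as programmable computers.
In \emph{International Conference on Machine Learning}, 2023.

\bibitem{GKS}
I.~Gurevych, M.~Kohler, and G.~G. Sahin.
On the rate of convergence of a classifier based on a Transformer encoder.
arXiv:2111.14574, 2021.

\bibitem{HL}
A.~Havrilla and W.~Liao.
Understanding scaling laws with statistical and approximation theory for transformer neural networks on intrinsically low-dimensional data.
arXiv:2411.06646, 2024.

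\bibitem{HI}
M.~Henriksen and J.~R. Isbell.
Lattice-ordered rings and function rings.
\emph{Pacific J. Math.}, 12:533--565, 1962.

\bibitem{Hsu}
A.~Hsu, Z.~Shen, W.~Liao, and R.~Lai.
Understanding in-context learning for nonlinear regression with transformers: Attention as featurizer.
arXiv:2605.05176, 2026.

\bibitem{HM}
R.~Huben and V.~Morris.
Attention-only transformers and implementing MLPs with attention heads.
arXiv:2309.08593, 2023.

\bibitem{LL}
Z.~Lai and L.-H. Lim.
Pierce--Birkhoff conjecture is true for splines.
arXiv:2507.07976, 2025.

\bibitem{LLL}
Z.~Lai, L.-H. Lim, and Y.~Liu.
Attention is a smoothed cubic spline.
arXiv:2408.09624, 2024.

\bibitem{LLR}
Z.~Lai, L.-H. Lim, and J.~Ren.
Pierce--Birkhoff conjecture is false.
arXiv:2609.10420, 2026.

\bibitem{Mahe}
L.~Mah\'e.
On the Pierce--Birkhoff conjecture.
\emph{Rocky Mountain J. Math.}, 14(4):983--985, 1984.

\bibitem{Shen}
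Z.~Shen, A.~Havrilla, R.~Lai, A.~Cloninger, and W.~Liao.
Transformers for learning on noisy and task-level manifolds: Approximation and generalization insights.
arXiv:2505.03205, 2025.

\bibitem{Vaswani}
A.~Vaswani, N.~Shazeer, N.~Parmar, J.~Uszkoreit, L.~Jones, A.~N. Gomez, {\L}.~Kaiser, and I.~Polosukhin.
Attention is all you need.
In \emph{Advances in Neural Information Processing Systems}, volume~30, 2017.

\end{thebibliography}

\end{document}
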